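\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\MM{\mathcal{M}}
\def\CC{\mathcal{C}}

\begin{document}

\title{Success functions in large contests under approximate co-monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azrieli and Chambers use five axioms to characterize the success functions of large contests that reward agents whose noisy performance clears a cutoff. We show that one of the axioms, continuity in the distribution of efforts, is redundant. We then prove a quantitative characterization that allows the central axiom, co-monotonicity, to fail. Suppose that effort is one-dimensional, that more effort never hurts, and that merging two contests never reshuffles more than a mass $\eps$ of prizes among the participants of either one. Then a single random performance model, with a tie-breaking score, reproduces the allocation of all but a mass $\eps\log_2(1/\eps)+12\eps$ of the prizes at every distribution of efforts. No continuity or boundary conditions are needed. The order $\eps\log(1/\eps)$ is optimal, and with two-dimensional effort there is no bound that vanishes with $\eps$.
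\end{abstract}

\bigskip

\begin{quote}
``When is it true that by changing `a little' the hypotheses of a theorem one can still assert that the thesis of the theorem remains true or `approximately' true?''

\hfill S. M. Ulam, \emph{A Collection of Mathematical Problems}, 1960
\end{quote}

\newpage

\section{Introduction}\label{sec-intro}

Competitions for grants or college seats have many entrants and many winners. A convenient way to model them, which adapts the tournaments of \citet{lazear} to a continuum of agents, is to let effort generate a noisy score and to reward all scores above the cutoff that exhausts the supply of prizes; see for instance \citet{morgan} and \citet{adda}. \citet{AC} call the resulting Contest Success Functions (CSFs) \emph{Random Performance Functions (RPFs)}. Their main theorem characterizes this class by five axioms. Four are continuity, monotonicity and boundary conditions. The fifth, Co-monotonicity, asks that a change in the distribution of efforts move the winning probabilities of all effort levels in the same direction.

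An actual evaluation procedure is unlikely to satisfy Co-monotonicity exactly, and once the axiom fails the characterization is silent. It is not evident that small failures are harmless. The axiom compares two effort distributions at a time, whereas a representation has to fit infinitely many of them, so errors could accumulate. This paper determines the order of magnitude of this accumulation.

We start with the exact characterization. Theorem \ref{thm-exact} shows that continuity in the distribution of efforts can be deleted from the list of axioms, and that the remaining four are independent.

Theorem \ref{thm-main} is the main result. Its only assumption is that the probability of winning is weakly increasing in (one-dimensional) effort. To measure failures of Co-monotonicity, merge two contests and follow the participants of the first. Some may gain prizes while others lose them. Let $\eps$ be the supremum, over all mergers, of the mass of prizes that changes hands within this group. We prove that there is one random performance model which, at every distribution of efforts, misallocates a mass of at most
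$$\eps\log_2(1/\eps)+12\eps$$
prizes. The model may use a secondary score to break ties. Tie-breaking cannot be avoided, but on any finite set of effort distributions an ordinary RPF comes arbitrarily close to the same bound. Conversely, the worst-case error of every such model is at least $\eps/3$. The case $\eps=0$ gives an exact representation that also covers lotteries, bounded noise, and noiseless contests such as those of \citet{OS}. Both $\eps$ and the error refer to the prizes that are actually awarded, so the bound does not concern efforts that nobody exerts.

Theorem \ref{thm-tight} shows that the logarithm is necessary. For every budget the order $\eps\log(1/\eps)$ is attained, even by CSFs that satisfy all the axioms of \citet{AC} other than Co-monotonicity. In Section \ref{sec-app} we extend the upper bound to variable budgets and heterogeneous prizes, and show that it has no counterpart when effort has two dimensions.

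The closest earlier result is Theorem 1 of \citet{AC}, whose framework we adopt. For finitely many contestants, exact axiomatizations go back to \citet{skaperdas} and \citet{clark}. RPFs are also relatives of the parametric rationing rules of \citet{young}, which \citet{kaminski} characterizes for general type spaces, including discontinuous rules. In that literature the requirement that everyone be affected in the same direction is known as solidarity \citep{chun,MTR}, and building a representation from a revealed priority relation, as we do, is a familiar device. All these results assume that the axioms hold exactly.

\citet{CE} derive approximate representations from approximate axioms in individual decision theory. The mathematical prototype of our bound is the theorem of \citet{HU} on approximately convex functions, in which the best constant is logarithmic in the dimension \citep{DHR}. Our halving step is modeled on the midpoint recursions of that theory, and our lower bound adapts the logarithmic perturbations of \citet{ribe} and \citet{KP}. The additional difficulty here is that the approximating model must rank all effort distributions by how tough they are, while the comparisons revealed by the CSF are only approximately consistent. We overcome it with a counting argument that excludes cycles of every length using the same margin of error.

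\section{Contest success functions}\label{sec-csf}

A unit mass of agents competes for a mass $k\in(0,1)$ of identical prizes. The budget $k$ is fixed except in Section \ref{sec-budgets}. Efforts belong to $E=(0,\infty)$. A \emph{competition} is a Borel measure $p$ on $E$ with $k<p(E)\le1$, where the missing mass represents agents who stay out. The set of competitions, denoted $\Delta_k$, is convex. We write $\delta_e$ for the unit mass at $e$, $p\{e\}$ for the mass that $p$ puts on the point $e$, and $x^+=\max\{x,0\}$. The point $e$ is an \emph{atom} of $p$ if $p\{e\}>0$.

\begin{definition}
A \emph{Contest Success Function (CSF)} is a map $W:E\times\Delta_k\to[0,1]$ such that for each $p\in\Delta_k$ the function $W_p=W(\cdot,p)$ is measurable and
\begin{equation}\label{eq-clear}
\int W_p\,dp=k.
\end{equation}
\end{definition}

Thus $W_p(e)$ is the chance that effort $e$ wins against $p$, and (\ref{eq-clear}) says that the market for prizes clears. We call the functions $W_p$ the \emph{curves} of $W$. Two CSFs are compared at $p$ by
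$$d_p(W,V)=\frac12\int|W_p-V_p|\,dp=\int(W_p-V_p)^+dp=\int(V_p-W_p)^+dp,$$
where the three expressions agree by (\ref{eq-clear}). This is the mass of prizes that must be moved to turn one allocation into the other.

Let $\MM$ be the set of non-decreasing functions from $E$ to $[0,1]$. Two functions are \emph{comparable} if one of them is weakly above the other everywhere, and a \emph{chain} is a set of pairwise comparable functions. If $w,w'\in\MM$ are comparable, then
\begin{equation}\label{eq-comparable}
\int|w-w'|\,dp=\left|\int w\,dp-\int w'\,dp\right|.
\end{equation}

\section{Random Performance Functions}\label{sec-rpf}

The next definition and the five axioms that follow it are due to \citet{AC}.

\begin{definition}\label{def-rpf}
A CSF $W$ is a \emph{Random Performance Function (RPF)} if there are cdfs $\{F_e\}_{e\in E}$ on $\RR$ such that:
\begin{enumerate}
\item Every $F_e$ is strictly increasing and continuous.
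\item For every $x$, the value $F_e(x)$ is continuous and strictly decreasing in $e$, and tends to $0$ as $e\to\infty$.
\item $W_p(e)=1-F_e(s(p))$ for all $e$ and $p$, where $s(p)$ is the unique cutoff at which (\ref{eq-clear}) holds.
\end{enumerate}
\end{definition}

\subsection{Characterization}

\noindent\textbf{$e$-Continuity:} Every curve $W_p$ is continuous.

\medskip
\noindent\textbf{$p$-Continuity:} For all $e,p,q$, the map $\alpha\mapsto W_{\alpha p+(1-\alpha)q}(e)$ is continuous on $[0,1]$.

\medskip
\noindent\textbf{Monotonicity:} Every curve $W_p$ is strictly increasing and tends to $1$ as $e\to\infty$.

\medskip
\noindent\textbf{Competitiveness:} For every $e$, $W(e,\delta_{\bar e})\to0$ as $\bar e\to\infty$.

\medskip
\noindent\textbf{Co-monotonicity:} If $W_p(e)\ge W_q(e)$ for some $e$, then $W_p\ge W_q$ everywhere.

\bigskip

Theorem 1 of \citet{AC} states that a CSF is an RPF exactly when it has all five properties. Their proof uses $p$-Continuity to exclude gaps between the curves. Market clearing already does this, because a gap would leave some competition without a curve that clears its market.

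\begin{theorem}\label{thm-exact}
A CSF is an RPF if and only if it satisfies $e$-Continuity, Monotonicity, Competitiveness, and Co-monotonicity. None of these four axioms follows from the other three.
\end{theorem}

\begin{proof}
(Necessity) Condition 2 of Definition \ref{def-rpf} gives $e$-Continuity and Monotonicity. By condition 1, $W_p(e)\ge W_q(e)$ is equivalent to $s(p)\le s(q)$, which gives Co-monotonicity. For any $x$ and all large $\bar e$ we have $1-F_{\bar e}(x)>k$, and so $s(\delta_{\bar e})>x$. This gives Competitiveness.

\medskip

(Sufficiency) By Monotonicity all curves take values in $(0,1)$. By Co-monotonicity, any two of them are either identical or strictly ordered at every point.

Fix $e\in E$ and $y\in(0,1)$. We claim that some curve takes the value $y$ at $e$. If not, split the curves into the set $A$ of those with value below $y$ at $e$ and the set $B$ of those with value above $y$. Competitiveness implies that $A$ is non-empty. So is $B$, since $W(e,\alpha\delta_e)=k/\alpha$ for $\alpha\in(k,1]$. The pointwise supremum of $A$ lies below the pointwise infimum of $B$, and some convex combination $w$ of these two functions has $w(e)=y$. As $w$ lies above all members of $A$ and below all members of $B$, it takes values in $(0,1)$ and tends to $1$ at infinity.

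Pick $e'$ with $w(e')>k$, and let $\pi=\beta\delta_e+(1-\beta)\delta_{e'}$ with $\beta>0$ so small that $c=\int w\,d\pi\in(k,1)$. Then $p=(k/c)\pi$ is a competition, $e$ is one of its atoms, and $\int w\,dp=k$. If $W_p\in A$ then $\int W_p\,dp<k$, and if $W_p\in B$ then $\int W_p\,dp>k$. Both contradict (\ref{eq-clear}), which proves the claim.

The cdfs are now obtained as in \citet{AC}. For $x\in\RR$ let $w_x$ be the unique curve with $w_x(1)=1/(1+\exp(x))$, and put $F_e(x)=1-w_x(e)$. Each $F_e$ is strictly increasing, and by the claim its range is $(0,1)$. It is therefore a continuous cdf. Condition 2 follows from $e$-Continuity and Monotonicity. Every $W_p$ equals some $w_x$, and this $x$ is the only cutoff that clears the market because $\int w_x\,dp$ is strictly decreasing in $x$.

\medskip

(Independence) Let $\Phi$ be the standard normal cdf, and in each example let $s(p)$ clear the market. The CSF $\Phi(e+\lfloor e\rfloor-s(p))$ violates only $e$-Continuity. The CSF $\Phi(|e-1|-s(p))$ violates only Monotonicity. The CSF $\frac k2+(1-\frac k2)\Phi(e-s(p))$ violates only Competitiveness. The CSFs of Theorem \ref{thm-tight} below violate only Co-monotonicity.
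\end{proof}

\subsection{Tie-breaking}

Without the regularity axioms, a positive mass of agents may have a score equal to the cutoff. We therefore allow the designer to consult a second score. Write $x\ge_L s$ for the lexicographic order on $\RR^2$: either $x_1>s_1$, or $x_1=s_1$ and $x_2\ge s_2$.

\begin{definition}\label{def-trpf}
A CSF $V$ is an \emph{RPF with Tie-breaking (T-RPF)} if there are random vectors $\{X_e\}_{e\in E}$ in $\RR^2$ such that:
\begin{enumerate}
\item $\Pr(X_e=s)=0$ for all $e\in E$ and $s\in\RR^2$.
\item $\Pr(X_e\ge_L s)$ is non-decreasing in $e$ for every $s\in\RR^2$.
\item For every $p$ there is a cutoff $s(p)\in\RR^2$ such that $V_p(e)=\Pr(X_e\ge_L s(p))$ for all $e$.
\end{enumerate}
\end{definition}

The cutoff clears the market because $V$ is a CSF. An RPF is a T-RPF whose second score is constant. With $U$ uniform on $(0,1)$, the choice $X_e=(e,U)$ gives the noiseless contest with random tie-breaking, and $X_e=(U,0)$ gives a lottery.

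\begin{lemma}\label{lem-chain}
Every chain in $\MM$ is contained in a chain $\CC\subseteq\MM$ with the following properties.
\begin{enumerate}
\item[(a)] For every finite measure $\mu$ on $E$ and every $c\in(0,\mu(E))$ there is $w\in\CC$ with $\int w\,d\mu=c$.
\item[(b)] There are random vectors $\{X_e\}$, satisfying conditions 1 and 2 of Definition \ref{def-trpf}, such that each $w\in\CC$ has the form $w(e)=\Pr(X_e\ge_L s)$ for some $s\in\RR^2$.
\end{enumerate}
In particular, a CSF is a T-RPF if and only if its curves form a chain in $\MM$.
\end{lemma}

\begin{proof}
By Zorn's lemma, extend the given chain to a maximal chain $\CC$ in $\MM$. Any member of $\MM$ that is comparable with all members of $\CC$ belongs to $\CC$. Hence $\CC$ contains the constants $0$ and $1$, as well as the pointwise supremum and infimum of each of its non-empty subsets.

We first embed $\CC$ in the lexicographic plane. Enumerate the positive rationals as $\rho_1,\rho_2,\ldots$ and let $\tau_1(w)=\sum_n2^{-n}w(\rho_n)$. The members of $\CC$ that share the value $\tau_1(w)$ agree at all rationals. Their infimum $\underline w$ is therefore one of them. Put
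$$\tau_2(w)=\sum_{e\in E}\big(w(e)-\underline w(e)\big).$$
Since $\underline w(e)\le w(e)\le\underline w(e+)$, this sum is bounded by the total size of the jumps of $\underline w$, which is at most $1$. The map $\tau=(\tau_1,\tau_2)$ is strictly increasing from $\CC$ to $(\RR^2,\ge_L)$.

Every non-empty subset of the lexicographic plane contains a non-decreasing sequence that eventually reaches or passes each of its elements. (Use the first coordinate if its supremum is not attained, and the second otherwise.) It follows that the supremum of a non-empty subset of $\CC$ is the pointwise limit of a monotone sequence from that subset. The same holds for the infimum.

(a) Suppose that $c$ is not attained. Let $w^-$ be the supremum of the members of $\CC$ with integral below $c$, and $w^+$ the infimum of those with integral above $c$. Then $w^-\le w^+$, and $\int w^-d\mu\le c\le\int w^+d\mu$ by dominated convergence. Some convex combination of $w^-$ and $w^+$ has integral $c$. It is comparable with every member of $\CC$, so it belongs to $\CC$, a contradiction.

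(b) For $e\in E$ and $y\in(0,1)$ let $w^{e,y}=\inf\{w\in\CC:w(e)\ge y\}$. Part (a) with $\mu=\delta_e$ shows that $w^{e,y}(e)=y$. Consequently, for $w\in\CC$,
\begin{equation}\label{eq-inverse}
w^{e,y}\le w\iff y\le w(e).
\end{equation}
Define $X_e=-\tau(w^{e,U})$, where $U$ is uniform on $(0,1)$.

We check that $X_e$ is measurable. The function $y\mapsto\tau_1(w^{e,y})$ is non-decreasing, so at most countably many of its level sets are non-degenerate intervals. On each of these $\tau_2(w^{e,y})$ is increasing in $y$. Outside them it is zero. Indeed, if $w=w^{e,y}$ differs from $\underline w$, then $\underline w(e)<y$ by (\ref{eq-inverse}), and $\underline w\le w^{e,y'}\le w$ for all $y'\in(\underline w(e),y]$, so $y$ lies in such an interval.

The map $y\mapsto\tau(w^{e,y})$ is injective, which gives condition 1. If $e\le e'$ then $w^{e',y}\le w^{e,y}$, so $X_{e'}\ge_L X_e$, which gives condition 2. By (\ref{eq-inverse}), every $w\in\CC$ satisfies $\Pr(X_e\ge_L-\tau(w))=\Pr(U\le w(e))=w(e)$.

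The last assertion follows from (b) and from the fact that $\ge_L$ is a linear order.
\end{proof}

\section{Approximate co-monotonicity}\label{sec-approx}

Consider two contests, with competitions $p$ and $q$ and with budget $k$ each, and pool their agents and their prizes. Per unit of population, the merged contest has budget $k$ and competition $r=(p+q)/2$. Among the participants of the first contest, those who benefit from the merger gain a mass $\int(W_r-W_p)^+dp$ of prizes, and those who are hurt lose a mass $\int(W_p-W_r)^+dp$. The smaller of the two is the mass that is reshuffled within the group.

\begin{definition}
The \emph{violation} of a CSF $W$ is
\begin{equation}\label{eq-violation}
v(W)=\sup_{p,q\in\Delta_k}\ \min\left\{\int(W_r-W_p)^+dp,\ \int(W_p-W_r)^+dp\right\},\qquad r=\frac{p+q}2.
\end{equation}
\end{definition}

We always have $0\le v(W)\le k$, and Co-monotonicity implies $v(W)=0$. Unlike Co-monotonicity, the violation depends only on the winning probabilities of efforts that are actually exerted.

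\subsection{Characterization}

Of the other four axioms we keep only the following part.

\bigskip
\noindent\textbf{Weak Monotonicity:} Every curve $W_p$ is non-decreasing.
\bigskip

Throughout, $\eps\log_2(1/\eps)$ is read as $0$ when $\eps=0$.

\begin{theorem}\label{thm-main}
Let $W$ be a CSF that satisfies Weak Monotonicity, and let $\eps=v(W)$. There is a T-RPF $V$ such that
\begin{equation}\label{eq-main}
d_p(W,V)\le\eps\log_2(1/\eps)+12\eps\qquad\text{for every }p\in\Delta_k,
\end{equation}
and such that $d_p(W,V)\le\eps\log_2n+8\eps$ whenever $p$ is concentrated on $n$ points. Conversely, every T-RPF $V$ satisfies $\sup_pd_p(W,V)\ge\eps/3$.
\end{theorem}

The first two steps of the construction produce a T-RPF that fits all competitions with at most three effort levels. The last two show that this T-RPF then fits every competition.

\begin{proof}
(Lower bound) Let $V$ be a T-RPF and $d=\sup_pd_p(W,V)$. Take $p,q\in\Delta_k$ and $r=(p+q)/2$. If $V_p\le V_r$ then, since $p\le2r$,
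$$\int(W_p-W_r)^+dp\le\int(W_p-V_p)^+dp+\int(V_r-W_r)^+dp\le d+2d.$$
Otherwise $V_p\ge V_r$, and $\int(W_r-W_p)^+dp\le3d$ in the same way. Hence $\eps\le3d$.

\bigskip

(Upper bound) Let $p,q\in\Delta_k$ and $r=(p+q)/2$. Market clearing at $r$ gives
$$\sigma:=k-\int W_r\,dp=\int W_r\,dq-k.$$
Thus $\int(W_p-W_r)\,dp=\sigma=\int(W_r-W_q)\,dq$. In each of these two integrals, either the positive or the negative part of the integrand contributes at most $\eps$. Therefore
\begin{equation}\label{eq-merge}
\int(W_p-W_r)^+dp\le\eps+\sigma^+\qquad\text{and}\qquad\int(W_r-W_q)^+dq\le\eps+\sigma^+.
\end{equation}
Say that $p$ \emph{beats} $q$ if $\sigma\le0$, that is, if the agents of $p$ win at least as many prizes after the merger as before it. Every competition beats itself, and of any two competitions at least one beats the other. If $p$ beats $q$, then (\ref{eq-merge}) implies that for all atoms $a$ of $p$ and $b$ of $q$,
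\begin{equation}\label{eq-atoms}
W_r(a)\ge W_p(a)-\frac{\eps}{p\{a\}}\qquad\text{and}\qquad W_r(b)\le W_q(b)+\frac{\eps}{q\{b\}}.
\end{equation}

\medskip

\noindent\textbf{Step 1:} Say that $p$ is \emph{revealed tougher} than $q$, written $p\rhd q$, if there are an atom $a$ of $q$ and an atom $b\ge a$ of $p$ such that
\begin{equation}\label{eq-tougher}
W_p(b)+\frac{3\eps}{p\{b\}}<W_q(a)-\frac{3\eps}{q\{a\}}.
\end{equation}
We show that $\rhd$ has no cycles.

Suppose that $p_1\rhd p_2\rhd\cdots\rhd p_m\rhd p_1$ for some $m\ge1$, and read indices modulo $m$. There are at least $m(m+1)/2$ ordered pairs $(i,j)$ for which $p_i$ beats $p_j$. After relabeling, each of the sets
$$\{(i,j):p_{i+1}\text{ beats }p_j\}\qquad\text{and}\qquad\{(i,j):p_{j+1}\text{ beats }p_i\}$$
is seen to contain more than half of the $m^2$ pairs. Choose $(i,j)$ in their intersection and let
$$r=\frac{p_{i+1}+p_j}2,\qquad r'=\frac{p_{j+1}+p_i}2,\qquad z=\frac{r+r'}2.$$
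Exchanging $i$ and $j$ exchanges $r$ and $r'$, so we may assume that $r$ beats $r'$.

Let $a\le b$ be atoms of $p_{i+1}$ and $p_i$, respectively, that witness $p_i\rhd p_{i+1}$. We have $r\{a\}\ge p_{i+1}\{a\}/2$ and $r'\{b\}\ge p_i\{b\}/2$. Using each inequality of (\ref{eq-atoms}) twice,
\begin{align*}
W_z(a)&\ge W_r(a)-\frac{\eps}{r\{a\}}\ge W_{p_{i+1}}(a)-\frac{3\eps}{p_{i+1}\{a\}},\\
W_z(b)&\le W_{r'}(b)+\frac{\eps}{r'\{b\}}\le W_{p_i}(b)+\frac{3\eps}{p_i\{b\}}.
\end{align*}
Now (\ref{eq-tougher}) yields $W_z(b)<W_z(a)$, contrary to Weak Monotonicity.

\medskip

\noindent\textbf{Step 2:} We construct $V$. By Step 1 the transitive closure of $\rhd$ is a strict partial order. Every partial order extends to a linear order \citep{szpilrajn}, so there is a linear order $\succeq$ on $\Delta_k$ such that $p\rhd q$ implies $p\succ q$. Define
$$w_p(e)=\sup\left(\{0\}\cup\left\{W_q(a)-\frac{3\eps}{q\{a\}}\ :\ q\succeq p,\ a\text{ an atom of }q,\ a\le e\right\}\right).$$
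Each $w_p$ belongs to $\MM$, and $p\succeq p'$ implies $w_p\le w_{p'}$. So these functions form a chain. Moreover, for every atom $b$ of $p$,
\begin{equation}\label{eq-fit}
p\{b\}\,|W_p(b)-w_p(b)|\le3\eps.
\end{equation}
The required lower bound on $w_p(b)$ comes from taking $q=p$ and $a=b$. The upper bound holds because $q\succeq p$ excludes $p\rhd q$, so that (\ref{eq-tougher}) fails for every atom $a\le b$ of $q$.

Extend the chain $\{w_p\}$ to a chain $\CC$ as in Lemma \ref{lem-chain}. For each $p$ use part (a) to choose $V_p\in\CC$ with $\int V_p\,dp=k$. By part (b), $V$ is a T-RPF. Write $D(p)=d_p(W,V)$, and for $m\ge0$ let $D_m$ be the supremum of $D(p)$ over competitions concentrated on at most $m+3$ points.

We claim that $D_0\le6\eps$. Let $p$ be concentrated on at most three points. The functions $V_p$ and $w_p$ are comparable. If $V_p\ge w_p$, then by (\ref{eq-fit}) every term in
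$$D(p)=\sum_bp\{b\}\,(W_p(b)-V_p(b))^+$$
is at most $3\eps$. At most two terms are positive, because $\int(W_p-V_p)\,dp=0$. If $V_p\le w_p$, argue in the same way with $(V_p-W_p)^+$.

\medskip

\noindent\textbf{Step 3:} We prove by induction that
\begin{equation}\label{eq-Dm}
D_m\le\eps\log_2m+8\eps\qquad\text{for all }m\ge1.
\end{equation}
This implies the bound in the theorem for competitions on $n$ points.

Let $p=\sum_{j=1}^{m+3}\pi_j\delta_{e_j}$, where zero weights are allowed. Consider the set of $x\in[-1,1]^{m+3}$ such that
$$\sum_jx_j\pi_j=0,\qquad\sum_jx_j\pi_jW_p(e_j)=0,\qquad\sum_jx_j\pi_jV_p(e_j)=0.$$
It is a polytope containing $0$. Let $x$ be one of its extreme points. At most three coordinates of $x$ lie in $(-1,1)$, since with four such coordinates we could move $x$ in two opposite directions while preserving the three equations. So there are $m$ coordinates equal to $\pm1$; say $l$ of these $m$ equal $1$. Put
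$$q=\sum_j(1+x_j)\pi_j\delta_{e_j},\qquad q'=\sum_j(1-x_j)\pi_j\delta_{e_j}.$$
By the first equation, $q$ and $q'$ have the same total mass as $p$ and so are competitions. They are concentrated on at most $l+3$ and $m-l+3$ points, respectively, and $p=(q+q')/2$.

By the second equation $\int W_p\,dq=\int W_p\,dq'=k$. Hence (\ref{eq-merge}) applies to the merger of $q'$ and $q$ with $\sigma=0$, and gives $\int(W_p-W_q)^+dq\le\eps$. By the third equation $\int V_p\,dq=k=\int V_q\,dq$, so (\ref{eq-comparable}) shows that $V_p=V_q$ holds $q$-almost everywhere. Together these give
$$\int(W_p-V_p)^+dq\le\eps+D(q).$$
The same is true for $q'$. Averaging, $D(p)\le\eps+\frac12(D(q)+D(q'))$, and therefore
$$D_m\le\eps+\tfrac12\max_{0\le l\le m}(D_l+D_{m-l}).$$
If the maximum is attained at $l=0$ or $l=m$, as it must be when $m=1$, then rearranging gives $D_m\le2\eps+D_0\le8\eps$ (note that $D_m\le1$ is finite). Otherwise it is attained at some $1\le l\le m-1$. The induction hypothesis and $l(m-l)\le m^2/4$ then give
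$$D_m\le9\eps+\tfrac\eps2\log_2\big(l(m-l)\big)\le8\eps+\eps\log_2m.$$

\medskip

\noindent\textbf{Step 4:} Finally, let $p\in\Delta_k$ be arbitrary. Fix $m\ge1$, and put $n=m+3$ and $\eta=1/(2n)$. Define
$$q=\frac{p(E)}n\sum_{j=1}^n\delta_{e_j},\qquad e_j=\min\left\{e\in E:p((0,e])\ge\left(j-\tfrac12\right)\frac{p(E)}n\right\}.$$
Then $q\in\Delta_k$, and $q((0,e])$ is $p((0,e])$ rounded to a nearest multiple of $p(E)/n$. It follows that $|p(H)-q(H)|\le\eta$ for every upper set $H$ of $E$. For $w,w'\in\MM$ the sets $\{w>y\}$ and $\{w'>y\}$ are upper sets, and one contains the other. Thus
$$\int w\,dp=\int_0^1p(w>y)\,dy,\qquad\int(w-w')^+dp=\int_0^1\big(p(w>y)-p(w'>y)\big)^+dy,$$
and likewise for $q$. Consequently
\begin{equation}\label{eq-round}
\left|\int w\,dp-\int w\,dq\right|\le\eta,\qquad\int(w-w')^+dp\le\int(w-w')^+dq+2\eta.
\end{equation}

Let $r=(p+q)/2$. By (\ref{eq-round}), the number $\sigma=\frac12(\int W_r\,dq-\int W_r\,dp)$ in (\ref{eq-merge}) is at most $\eta/2$. By (\ref{eq-comparable}) and (\ref{eq-round}), $\int|V_q-V_p|\,dq=|k-\int V_p\,dq|\le\eta$. Therefore
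\begin{align*}
D(p)&\le\int(W_p-W_r)^+dp+\int(W_r-V_p)^+dp\\
&\le\eps+\tfrac\eta2+2\eta+\int(W_r-V_p)^+dq\\
&\le\eps+\tfrac{5\eta}2+\int(W_r-W_q)^+dq+D(q)+\int(V_q-V_p)^+dq\\
&\le2\eps+4\eta+D(q).
\end{align*}
With (\ref{eq-Dm}) we obtain
$$D(p)\le\eps\log_2m+10\eps+\frac2{m+3}.$$
If $\eps>0$, the choice $m=\lfloor1/\eps\rfloor$ gives (\ref{eq-main}). If $\eps=0$, let $m\to\infty$.
\end{proof}

When $\eps=0$ we obtain an exact characterization. In this case $p$-Continuity does have a role: it extends the representation to efforts that nobody exerts, which matter when agents contemplate deviations.

\begin{corollary}
Let $W$ be a CSF that satisfies Weak Monotonicity. Then $v(W)=0$ if and only if there is a T-RPF $V$ such that, for every $p$, $W_p=V_p$ holds $p$-almost everywhere. If $W$ also satisfies $p$-Continuity, then $v(W)=0$ if and only if $W$ is itself a T-RPF.
\end{corollary}

\begin{proof}
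The first statement, and the `if' part of the second, are contained in Theorem \ref{thm-main}. Suppose that $v(W)=0$, that $p$-Continuity holds, and that $W$ is not a T-RPF. By Lemma \ref{lem-chain} there are $p,q,e,e'$ with $W_p(e)>W_q(e)$ and $W_p(e')<W_q(e')$. Both inequalities survive if we mix $p$ and $q$ with a small weight on $(\delta_e+\delta_{e'})/2$. The new competitions have atoms at $e$ and $e'$, where $W$ must agree with $V$. So two curves of $V$ cross, which is impossible.
\end{proof}

\begin{remark}
Theorem \ref{thm-main} would be false with RPFs in place of T-RPFs. The noiseless contest $W$ has $v(W)=0$, and at $p_t=(1-k)\delta_1+k\delta_{1+t}$ with $t>0$ it awards all prizes to effort $1+t$. Any RPF $R$ has $s(p_t)\ge s(\delta_1)$. Hence $R(1+t,p_t)\le R(1+t,\delta_1)$, which tends to $k$ as $t\downarrow0$. It follows that $\sup_pd_p(W,R)\ge k(1-k)$.
\end{remark}

\subsection{Tightness of the bound}

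The logarithm in (\ref{eq-main}) comes from paying $\eps$ each time the number of effort levels is halved. To see that these losses can add up, think of an evaluator who slightly favors familiar submissions, and gives each effort a bonus that is logarithmic in its popularity. A single merger barely changes the bonuses, yet a common effort is treated quite differently from a rare one.

\begin{theorem}\label{thm-tight}
For every $k\in(0,1)$ there is $c_k>0$ such that the following holds for all sufficiently small $\eps>0$. There are a CSF $W$ with $v(W)\le\eps$ that satisfies $e$-Continuity, $p$-Continuity, Monotonicity and Competitiveness, and a finite set $P\subset\Delta_k$, such that every T-RPF $V$ has
$$\max_{p\in P}d_p(W,V)\ge c_k\,\eps\log_2(1/\eps).$$
\end{theorem}

\begin{proof}
Let $L(x)=k\exp(x)/(1-k+k\exp(x))$. This is a cdf with $L(0)=k$ and $0<L'\le1/4$. Let $\kappa>0$ be the minimum of $L'$ on $[0,2]$.

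\medskip

\noindent\textbf{Step 1:} We define $W$. Let $n=\lceil\eps^{-1/2}\rceil$, and take $\eps$ so small that $nk>3$ and $16\eps n\ln(1+n)<1$. For $j=1,\ldots,2n$ put
$$e_j=\frac j{2n},\qquad\psi_j(e)=\big(1-4n|e-e_j|\big)^+,\qquad m_j(p)=\int\psi_j\,dp.$$
At each $e$ at most one $\psi_j$ is positive. Define
\begin{equation}\label{eq-example}
h_p(e)=\sum_j\psi_j(e)\ln\big(1+nm_j(p)\big),\qquad W_p(e)=L\big(e+4\eps h_p(e)-s(p)\big),
\end{equation}
where $s(p)$ is the unique number for which (\ref{eq-clear}) holds.

The bonus $4\eps h_p$ takes values in $[0,1]$ and has Lipschitz constant at most $16\eps n\ln(1+n)<1$. This gives $e$-Continuity and Monotonicity. Competitiveness holds because $s(\delta_{\bar e})\ge\bar e$. Along a segment $p_\alpha=\alpha p+(1-\alpha)q$, the integral $\int L(e+4\eps h_{p_\alpha}(e)-s)\,dp_\alpha(e)$ is continuous in $(\alpha,s)$ and strictly decreasing in $s$. So $s(p_\alpha)$ is continuous in $\alpha$, and $p$-Continuity follows.

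\medskip

\noindent\textbf{Step 2:} We show that $v(W)\le\eps$. Let $r=(p+q)/2$. If $s(p)\ge s(r)$, then $(W_p-W_r)^+\le\eps(h_p-h_r)^+$. Since $m_j(r)\ge m_j(p)/2$, we have $h_p-h_r\le\ln2$, and so $\int(W_p-W_r)^+dp\le\eps$. If $s(p)<s(r)$, then $(W_r-W_p)^+\le\eps(h_r-h_p)^+$. Using $\ln x\le x-1$,
\begin{align*}
\int(h_r-h_p)^+dp&=\sum_jm_j(p)\left(\ln\frac{1+nm_j(r)}{1+nm_j(p)}\right)^+\\
&\le\sum_j\frac{nm_j(p)}{1+nm_j(p)}\big(m_j(r)-m_j(p)\big)^+\le\sum_jm_j(r)\le1.
\end{align*}
Hence $\int(W_r-W_p)^+dp\le\eps$ in this case.

\medskip

\noindent\textbf{Step 3:} We find competitions whose curves cross. Let $I=\{1,\ldots,n\}$ and $J=\{n+1,\ldots,2n\}$. For $i\in I$ and $j\in J$ define the probability measures
$$\pi_i=\frac12\delta_{e_i}+\frac1{2n}\sum_{l\in J}\delta_{e_l},\qquad\pi_j=\frac12\delta_{e_j}+\frac1{2n}\sum_{l\in I}\delta_{e_l}.$$
For each $l\in I\cup J$, the function $\lambda\mapsto\lambda\int L(e+4\eps h_{\lambda\pi_l}(e))\,d\pi_l(e)$ is continuous on $[k,1]$. It is below $k$ at $\lambda=k$ and at least $k$ at $\lambda=1$. So there is $\lambda_l\in(k,1]$ such that $p_l=\lambda_l\pi_l$ has $s(p_l)=0$. Let $P=\{p_1,\ldots,p_{2n}\}$.

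For $i\in I$ and $j\in J$ we have $h_{p_i}(e_i)\ge\ln(nk/2)$ and $h_{p_j}(e_i)\le\ln(3/2)$, and symmetrically at $e_j$. The corresponding arguments of $L$ lie in $[0,2]$. Thus, with $\gamma=4\kappa\eps\ln(nk/3)$,
\begin{equation}\label{eq-cross}
W_{p_i}(e_i)-W_{p_j}(e_i)\ge\gamma\qquad\text{and}\qquad W_{p_j}(e_j)-W_{p_i}(e_j)\ge\gamma.
\end{equation}

\medskip

\noindent\textbf{Step 4:} Let $V$ be any CSF whose curves form a chain. Put $d=\max_{p\in P}d_p(W,V)$ and $g_l=|W_{p_l}-V_{p_l}|$. Fix $i\in I$ and $j\in J$. If $V_{p_i}\le V_{p_j}$, the first inequality in (\ref{eq-cross}) gives $\gamma\le g_i(e_i)+g_j(e_i)$. If $V_{p_j}\le V_{p_i}$, the second gives $\gamma\le g_j(e_j)+g_i(e_j)$. In either case
$$\gamma\le\big[g_i(e_i)+g_i(e_j)\big]+\big[g_j(e_j)+g_j(e_i)\big].$$
The average of the first bracket over $j\in J$ is $2\int g_i\,d\pi_i=4d_{p_i}(W,V)/\lambda_i\le4d/k$. The average of the second over $i\in I$ obeys the same bound. Hence $\gamma\le8d/k$, that is,
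\begin{equation}\label{eq-lower}
d\ge\frac{k\kappa}2\,\eps\ln(nk/3).
\end{equation}
Since $n\ge\eps^{-1/2}$, we have $\ln(nk/3)\ge\frac14\log_2(1/\eps)$ for small $\eps$. So $c_k=k\kappa/8$ has the required property.
\end{proof}

\section{Applications}\label{sec-app}

We close with three uses of the preceding arguments. They concern finite data, contests with several kinds of prizes, and efforts with more than one dimension.

\subsection{Finitely many contests}

An analyst who observes a funding agency over several cycles sees only finitely many competitions. For such data tie-breaking is unnecessary, and the bound is approached by RPFs in the original sense.

\begin{proposition}
Let $W$ be a CSF that satisfies Weak Monotonicity, and let $\eps=v(W)$. For every finite set $P\subset\Delta_k$ and every $\eta>0$ there is an RPF $R$ such that
$$d_p(W,R)\le\eps\log_2(1/\eps)+12\eps+\eta\qquad\text{for all }p\in P.$$
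\end{proposition}

\begin{proof}
Take $V$ from Theorem \ref{thm-main}. Label $P=\{p_1,\ldots,p_m\}$ so that $V_{p_1}\ge\cdots\ge V_{p_m}$, and let $\mu=\sum_ip_i$. Every member of $\MM$ is a uniform limit of averages of indicators of upper sets, and each such indicator is a pointwise limit of continuous members of $\MM$. So there are continuous $u_i\in\MM$ arbitrarily close to $V_{p_i}$ in $L^1(\mu)$. Replacing $u_i$ by $\max_{j\ge i}u_j$, we may assume that $u_1\ge\cdots\ge u_m$. For $t\in(0,1)$ put
$$w_i(e)=1-\big(1-(1-t)u_i(e)\big)\exp\big(-t(m+1-i)e\big).$$
These functions are continuous and strictly increasing, take values in $(0,1)$, tend to $1$ at infinity, and satisfy $w_1>\cdots>w_m$ everywhere. As $t\downarrow0$, $w_i$ converges pointwise to $u_i$. We can thus arrange that $\int|w_i-V_{p_i}|\,dp_i\le\eta$ for all $i$.

Set $F_e(i)=1-w_i(e)$ for $i=1,\ldots,m$, and interpolate linearly between consecutive integers. For $x\le1$ let $F_e(x)=(1-w_1(e))\exp(x-1)$, and for $x\ge m$ let $F_e(x)=1-w_m(e)^{x-m+1}$. These cdfs satisfy conditions 1 and 2 of Definition \ref{def-rpf} and so generate an RPF $R$. The curve $R_{p_i}$ is comparable with $w_i$, so by (\ref{eq-comparable}),
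$$\int|R_{p_i}-w_i|\,dp_i=\left|k-\int w_i\,dp_i\right|\le\eta.$$
Hence $d_{p_i}(V,R)\le\eta$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Variable budgets and heterogeneous prizes}\label{sec-budgets}

Comparative statics in the number of prizes presume that the performance technology stays the same when the budget changes. To justify this we allow mergers of contests with different budgets. Suppose that a CSF $W^k$ is given for each $k\in(0,1)$. The \emph{joint violation} of this family is the supremum in (\ref{eq-violation}), taken over all $k,k'\in(0,1)$, $p\in\Delta_k$ and $q\in\Delta_{k'}$, with $W_p$ read as $W^k_p$ and $W_r$ as $W_r^{(k+k')/2}$.

\begin{proposition}\label{prop-budgets}
Suppose that every $W^k$ satisfies Weak Monotonicity, and let $\eps$ be the joint violation. There are T-RPFs $V^k$, all generated by the same random vectors $\{X_e\}$, such that $d_p(W^k,V^k)\le\eps\log_2(1/\eps)+12\eps$ for every $k\in(0,1)$ and $p\in\Delta_k$.
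\end{proposition}

\begin{proof}
Repeat the proof of the upper bound in Theorem \ref{thm-main} with $\Delta_k$ replaced by the convex set of pairs $(p,k)$ such that $p\in\Delta_k$. When $(p,k)$ and $(q,k')$ are merged, market clearing gives $\sigma:=k-\int W_r\,dp=\int W_r\,dq-k'$. So (\ref{eq-merge}), (\ref{eq-atoms}) and the properties of the relation `beats' still hold. Steps 1 and 2 yield a single chain $\CC$ for all pairs, from which we choose $V^k_p$ with $\int V^k_p\,dp=k$. Steps 3 and 4 are then applied to each budget separately. The random vectors in Lemma \ref{lem-chain}(b) depend only on $\CC$.
\end{proof}

This covers contests with prizes $z_1>\cdots>z_m>z_{m+1}=0$, where a mass $k_l$ of agents receives at least $z_l$ and more than $k_m$ agents participate. Assume that the chance of receiving at least $z_l$ is $W^{k_l}_p(e)$, the chance of being ranked in the top $k_l$. The expected prize is then $\sum_l(z_l-z_{l+1})W^{k_l}_p(e)$. Under the assumptions of Proposition \ref{prop-budgets}, one performance technology predicts it for all such schedules, with an $L^1(p)$ error of at most $2z_1(\eps\log_2(1/\eps)+12\eps)$.

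\subsection{Multidimensional effort}

Step 4 in the proof of Theorem \ref{thm-main} relies on efforts being linearly ordered. If agents invest in two activities, then arbitrarily small violations are compatible with a fixed distance from every cutoff rule. In the next result CSFs, $d_p$ and $v$ are defined as before, with $E$ replaced by $(0,\infty)^2$.

\begin{proposition}
Let $E=(0,\infty)^2$ and $k\in(0,1)$. There is $c'_k>0$ with the following property. For every $\eps>0$ there is a CSF $W$ with $v(W)\le\eps$, whose curves are continuous and strictly increasing in each coordinate, such that $\sup_pd_p(W,V)\ge c'_k$ for every CSF $V$ whose curves form a chain.
\end{proposition}

\begin{proof}
We may assume that $\eps$ is small. In the proof of Theorem \ref{thm-tight} take instead
$$n=\lfloor\exp(1/(8\eps))\rfloor-1,\qquad e_j=(j,\,2n+1-j),\qquad\psi_j(e)=\big(1-\|e-e_j\|_1\big)^+.$$
Replace the summand $e$ in the argument of $L$ by $\|e\|_1-(2n+1)$, which vanishes at every $e_j$. Again at most one $\psi_j$ is positive at each point. The bonus $4\eps h_p$ in (\ref{eq-example}) is bounded by $4\eps\ln(1+n)\le1/2$, and so is its Lipschitz constant for $\|\cdot\|_1$. The curves are therefore continuous and strictly increasing in each coordinate. Steps 2--4 of that proof apply without change and give (\ref{eq-lower}). Now $\eps\ln(nk/3)\to1/8$ as $\eps\to0$, so we can take $c'_k=k\kappa/20$.
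\end{proof}

\begin{thebibliography}{17}

\bibitem[Adda and Ottaviani(2023)]{adda}
J.~Adda and M.~Ottaviani.
\newblock Grantmaking, grading on a curve, and the paradox of relative evaluation in nonmarkets.
\newblock \emph{Quarterly Journal of Economics}, qjad046, 2023.

\bibitem[Azrieli and Chambers(2024)]{AC}
Y.~Azrieli and C.~P. Chambers.
\newblock Success functions in large contests.
\newblock arXiv:2403.07152, 2024.

\bibitem[Chambers and Echenique(2025)]{CE}
C.~P. Chambers and F.~Echenique.
\newblock Decision theory and the ``almost implies near'' phenomenon.
\newblock arXiv:2502.07126, 2025.

\bibitem[Chun(1999)]{chun}
Y.~Chun.
\newblock Equivalence of axioms for bankruptcy problems.
\newblock \emph{International Journal of Game Theory}, 28:511--520, 1999.

\bibitem[Clark and Riis(1998)]{clark}
D.~J. Clark and C.~Riis.
\newblock Contest success functions: an extension.
\newblock \emph{Economic Theory}, 11:201--204, 1998.

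\bibitem[Dilworth et~al.(1999)Dilworth, Howard, and Roberts]{DHR}
S.~J. Dilworth, R.~Howard, and J.~W. Roberts.
\newblock Extremal approximately convex functions and estimating the size of convex hulls.
\newblock \emph{Advances in Mathematics}, 148:1--43, 1999.

\bibitem[Hyers and Ulam(1952)]{HU}
D.~H. Hyers and S.~M. Ulam.
\newblock Approximately convex functions.
\newblock \emph{Proceedings of the American Mathematical Society}, 3:821--828, 1952.

\bibitem[Kalton and Peck(1979)]{KP}
N.~J. Kalton and N.~T. Peck.
\newblock Twisted sums of sequence spaces and the three space problem.
\newblock \emph{Transactions of the American Mathematical Society}, 255:1--30, 1979.

\bibitem[Kaminski(2006)]{kaminski}
M.~M. Kaminski.
\newblock Parametric rationing methods.
\newblock \emph{Games and Economic Behavior}, 54:115--133, 2006.

\bibitem[Lazear and Rosen(1981)]{lazear}
E.~P. Lazear and S.~Rosen.
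\newblock Rank-order tournaments as optimum labor contracts.
\newblock \emph{Journal of Political Economy}, 89:841--864, 1981.

\bibitem[Moreno-Ternero and Roemer(2006)]{MTR}
J.~D. Moreno-Ternero and J.~E. Roemer.
\newblock Impartiality, priority, and solidarity in the theory of justice.
\newblock \emph{Econometrica}, 74:1419--1427, 2006.

\bibitem[Morgan et~al.(2018)Morgan, Sisak, and V{\'a}rdy]{morgan}
J.~Morgan, D.~Sisak, and F.~V{\'a}rdy.
\newblock The ponds dilemma.
\newblock \emph{Economic Journal}, 128:1634--1682, 2018.

\bibitem[Olszewski and Siegel(2016)]{OS}
W.~Olszewski and R.~Siegel.
\newblock Large contests.
\newblock \emph{Econometrica}, 84:835--854, 2016.

\bibitem[Ribe(1979)]{ribe}
M.~Ribe.
\newblock Examples for the nonlocally convex three space problem.
\newblock \emph{Proceedings of the American Mathematical Society}, 73:351--355, 1979.

\bibitem[Skaperdas(1996)]{skaperdas}
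S.~Skaperdas.
\newblock Contest success functions.
\newblock \emph{Economic Theory}, 7:283--290, 1996.

\bibitem[Szpilrajn(1930)]{szpilrajn}
E.~Szpilrajn.
\newblock Sur l'extension de l'ordre partiel.
\newblock \emph{Fundamenta Mathematicae}, 16:386--389, 1930.

\bibitem[Young(1987)]{young}
H.~P. Young.
\newblock On dividing an amount according to individual claims or liabilities.
\newblock \emph{Mathematics of Operations Research}, 12:398--414, 1987.

\end{thebibliography}

\end{document}
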